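# The exact worst-case error of a Polyak-type viscosity method when the spectral radius is infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity methods with Polyak-type step-sizes solve the split common fixed point problem without an estimate of the spectral radius of $A^*A$. We study such a method when this radius is infinite. For data in the domain of $\exp(\omega(A^*A))$, with $\omega$ a regular weight, the role of the radius at iteration $n$ is played by the large root $\Lambda_n$ of $\omega(\Lambda)=n\log\Lambda$. Let $(\alpha_n)$ be regularly decreasing viscosity parameters with $\alpha_n\Lambda_n\to0$. If the steps are bounded and the operators satisfy quasi-nonexpansiveness, demiclosedness and smoothness conditions, we prove strong convergence. Under a linear error bound, the distance to the solution set is $O(\alpha_n\Lambda_n)$. For linear equations with any unbounded $A$ having closed range, and uncapped steps, the worst-case asymptotic relative error is exactly $\alpha_n\Lambda_n/(2\ell)$, where $\ell$ is the least nonzero spectral value of $A^*A$. If instead $\liminf\alpha_n\Lambda_n>0$, then for every unbounded $A$ the method fails on a Baire-generic linear equation of the class.

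*Keywords:* Split inverse problem; Viscosity method; Polyak step-size; Unbounded operator; Lower bound

## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces, with inner products $\langle\cdot,\cdot\rangle$ and norms $|\cdot|$. Let $A:D(A)\subset\mathcal H_1\to\mathcal H_2$ be a closed, densely defined linear operator, and let $T$ and $S$ be self-maps of $\mathcal H_1$ and $\mathcal H_2$. We consider the *split common fixed point problem*

$$\text{find } x^*\in\Gamma:=\{x\in D(A):\ Tx=x,\ SAx=Ax\}.\tag{1.1}$$

For bounded $A$, it was introduced by Censor and Segal (2009) as an extension of the split feasibility problem of Censor and Elfving (1994).

**Definition 1.1.** A map $U$ is *quasi-nonexpansive* if $|Ux-q|\le|x-q|$ for all $x$ and all fixed points $q$. Equivalently, $\langle x-Ux,x-q\rangle\ge\frac12|x-Ux|^2$. A map $F$ is *demiclosed* (at zero) if $z_k\rightharpoonup z$ and $Fz_k\to0$ imply that $z$ is in the domain of $F$ and $Fz=0$.

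The first algorithms for (1.1) have step-sizes restricted by the spectral radius $|A^*A|$ (Byrne, 2002; Censor & Segal, 2009). The same is true of the method of Zhao and He (2012), which uses the viscosity term of Moudafi (2000). Maingé (2014) proved strong convergence of a viscosity method for quasi-nonexpansive operators with step-sizes that do not involve $|A^*A|$, including Polyak-type ones. Other norm-free methods are due to López, Martín-Márquez, Wang and Xu (2012), Cui and Wang (2014), and Wang and Xu (2018).

We work with the following Polyak-type iteration of this family, where $C$ is a strict contraction:

$$\begin{aligned}
&r_n=(I-S)Ax_n,\qquad \mu_n=\min\Big\{\bar\mu,\ \rho\,\frac{|r_n|^2}{|A^*r_n|^2}\Big\},\qquad y_n=x_n-\mu_nA^*r_n,\\
&v_n=(1-w_n)y_n+w_nTy_n,\qquad x_{n+1}=\alpha_nCx_n+(1-\alpha_n)v_n.
\end{aligned}\tag{1.2}$$

Here $\rho\in(0,1)$, the cap $\bar\mu\in(0,\infty]$ is optional, and $\mu_n=0$ if $A^*r_n=0$.

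The spectral radius does not occur in (1.2), and for smooth data the iteration makes sense when $A$ is a differential operator. It is therefore natural to ask whether the radius has to be finite at all, and what governs the error when it is not.

For linear equations with unbounded $A$, Lee and Nashed (1983) obtained convergence of steepest descent by passing to the graph topology and its adjoint. Caruso and Michelangeli (2019, 2020) proved convergence of conjugate gradients under smoothness conditions such as quasi-analyticity. These works involve neither a viscosity term nor nonlinear operators.

We measure smoothness by the norm $|\exp(\omega(A^*A))x|$ and define $\Lambda_n$ by $\omega(\Lambda_n)=n\log\Lambda_n$. Under the regularity conditions (W) and (P) of Section 2 on $\omega$ and the parameters, we prove the following.

1. If $\alpha_n\Lambda_n\to0$, then (1.2) converges strongly under the hypotheses (H1)–(H4) below. A linear error bound gives $\operatorname{dist}(x_n,\Gamma)=O(\alpha_n\Lambda_n)$ (Theorem 3.1).

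2. Let $\alpha_n\Lambda_n\to0$ and $\bar\mu=\infty$, and let $A$ be unbounded with closed range. Consider the equation $Ax=Ax^\dagger$, with $x^\dagger\perp\ker A$ in the smoothness class and with zero anchor and starting point. Then, for every $\rho\in(0,1)$,
$$\sup_{x^\dagger\ne0}\ \limsup_{n\to\infty}\frac{|x_n-x^\dagger|}{\alpha_n\Lambda_n|x^\dagger|}=\frac1{2\ell},\tag{1.3}$$
where $\ell$ is the least nonzero spectral value of $A^*A$ (Theorem 4.1 and Corollary 5.1).

3. If $\liminf\alpha_n\Lambda_n>0$, then for every unbounded $A$ the method fails for a Baire-generic $x^\dagger$. If $\alpha_n\Lambda_n\to\infty$, its iterates come back arbitrarily close to the starting point infinitely often (Theorem 5.1).

In particular, the boundedness assumption in Maingé's theorem cannot simply be deleted, for any unbounded operator. For bounded operators, the spectral radius cannot be removed from the error (Corollary 5.2).

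**Remark 1.1.** The lower bounds use trajectories dominated by two spectral components. These go back to Akaike (1959) for steepest descent. He, Gao, Jiang, Udell and Zhang (2025) used them to make the Polyak step constant on a quadratic, and studied their instability. We show that a viscosity iteration can be steered close to such a trajectory at a prescribed late time, by a perturbation of asymptotically minimal logarithmic size.

## 2. Framework

### 2.1. The effective spectral radius

Put $B=A^*A$. For $\lambda>0$, let $E_\lambda$ be the spectral projection on $[\lambda,\infty)$ of $A^*A$ or of $AA^*$, according to the space. Let $\pi_x$ be the corresponding spectral measure of a vector $x$. By polar decomposition,

$$|E_\lambda Ax|^2=\int_{[\lambda,\infty)}u\,d\pi_x(u),\tag{2.1}$$

and the same holds for $A^*$. We assume throughout:

**(W)** The weight $\omega:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. For some $\sigma>0$ and $\lambda_0>1$, the function $N(\lambda):=\omega(\lambda)/\log\lambda$ is such that $\lambda^{-\sigma}N(\lambda)$ is positive and nondecreasing on $[\lambda_0,\infty)$.

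Let $X_\omega=D(e^{\omega(B)})$. This is a Hilbert space for the norm $|x|_\omega=|e^{\omega(B)}x|$.

**Definition 2.1.** For large $n$, the *effective spectral radius* $\Lambda_n$ is the unique $\lambda\ge\lambda_0$ with $N(\lambda)=n$.

The sequence $(\Lambda_n)$ increases to infinity. For $t\ge\lambda_0$, (W) gives

$$N(ct)\ge c^\sigma N(t)\quad(c\ge1),\qquad \Lambda_n\le (n/N(t))^{1/\sigma}\,t\quad(n\ge N(t)).\tag{2.2}$$

### 2.2. The involved operators

**Definition 2.2.** A self-map $U$ of $\mathcal H_1$ or $\mathcal H_2$ is *tame* if there is $K\ge1$ such that
$$|E_\lambda Ux|\le K\big(|E_\lambda x|+(1+|x|)\lambda e^{-\omega(\lambda)}\big)\quad\text{for all }x\text{ and all }\lambda\ge K.$$

Constant maps with value in $X_\omega$ or in $A(X_\omega)$ are tame. So are metric projections onto balls with such centres and onto polyhedra with such normals. If $A$ is bounded, every map is tame and $X_\omega=\mathcal H_1$.

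The hypotheses for the nonlinear problem are:

- **(H1)** $S$ and $T$ are quasi-nonexpansive, $C$ is Lipschitz with constant $\kappa<1$, and $\Gamma\neq\emptyset$.
- **(H2)** $I-T$ and $(I-S)A$ are demiclosed.
- **(H3)** $S$, $T$ and $C$ are tame, and $x_0\in X_\omega$.
- **(H4)** $\sup_n\mu_n<\infty$.

The graph of $A$ is weakly closed. Hence $(I-S)A$ is demiclosed if $I-S$ is demiclosed and either $A$ or the set $\{y:|y-Sy|\le1\}$ is bounded. Condition (H4) holds if $\bar\mu<\infty$ or if $A$ is onto.

Under (H1) and (H2), the set $\Gamma$ is closed and convex. So there is a unique point $x^*$ with $x^*=P_\Gamma Cx^*$, where $P_\Gamma$ is the metric projection.

### 2.3. The parameters

We also assume throughout:

**(P)** $\rho\in(0,1)$; $(w_n)\subset[0,1]$ satisfies $0<\liminf w_n\le\limsup w_n<1$; $(\alpha_n)\subset(0,1)$ is nonincreasing and tends to $0$; and $(n\alpha_n)$ is nondecreasing.

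This covers $\alpha_n=(n+2)^{-\theta}$ for $0<\theta\le1$. It implies, for large $n$,

$$\alpha_n\ge\frac{\alpha_1}n,\qquad \alpha_n\Lambda_n\le\Big(1+\frac1n\Big)\alpha_{n+1}\Lambda_{n+1}.\tag{2.3}$$

In particular, $\Lambda_n=o(n)$ whenever $\alpha_n\Lambda_n\to0$.

## 3. Convergence analysis

The first lemma is the usual Fejér-type estimate. Set
$$\Delta_n=(1-\rho)\mu_n|r_n|^2+w_n(1-w_n)|y_n-Ty_n|^2.$$

**Lemma 3.1.** *Under (H1) and (H3), the iteration (1.2) is well defined, the sequences $(x_n)$, $(y_n)$, $(v_n)$ are bounded, and*
$$|v_n-q|^2\le|x_n-q|^2-\Delta_n\qquad(q\in\Gamma).\tag{3.1}$$

*Proof.* The property "$|E_\lambda x|=O(\lambda^{-k})$ for every $k$" holds for $x_0$. It is preserved by $A$, $A^*$ and tame maps. So all the iterates are defined.

Quasi-nonexpansiveness gives $\langle A^*r_n,x_n-q\rangle\ge\frac12|r_n|^2$. In particular, $A^*r_n=0$ only if $r_n=0$. Moreover,
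$$|y_n-x_n|^2=\mu_n^2|A^*r_n|^2\le\rho\mu_n|r_n|^2.\tag{3.2}$$
Hence $|y_n-q|^2\le|x_n-q|^2-(1-\rho)\mu_n|r_n|^2$. We also have $|v_n-q|^2\le|y_n-q|^2-w_n(1-w_n)|y_n-Ty_n|^2$, and (3.1) follows. Boundedness results from
$$|x_{n+1}-q|\le(1-(1-\kappa)\alpha_n)|x_n-q|+\alpha_n|Cq-q|.\qquad\square$$

The next lemma shows that, at iteration $n$, the spectrum above $\Lambda_n$ has practically no effect.

**Lemma 3.2.** *Assume (H1), (H3) and (H4), and let $\varepsilon>0$. For all large $n$,*
$$|E_{(1+\varepsilon)\Lambda_n}AA^*r_n|\le e^{-n}.$$

*Proof.* Let $L\ge1$ be so large that the tameness inequalities and $\lambda e^{-\omega(\lambda)}\le1$ hold for $\lambda\ge L$. For $k\ge1$, put
$$\|x\|_k=\sup_{\lambda\ge L}\lambda^k|E_\lambda x|,\qquad M_k=\sup_{\lambda\ge L}\lambda^ke^{-\omega(\lambda)}.$$
Both quantities are nondecreasing in $k$. The constants $K_i$ below do not depend on $n$, $k$ or $L$.

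By (2.1), $|E_\lambda Ax|^2=\lambda|E_\lambda x|^2+\int_\lambda^\infty|E_ux|^2du$. Therefore $\|Ax\|_k\le2\|x\|_{k+1/2}$, and likewise for $A^*$. Since $|Ax|\le\lambda^{1/2}|x|+|E_\lambda Ax|$, tameness of $S$ and boundedness of $(x_n)$ give
$$\|r_n\|_k\le K_1(\|x_n\|_{k+1/2}+M_{k+3/2}).$$
Using (H4), boundedness of $(y_n)$, and tameness of $T$ and $C$, we obtain
$$\|x_{n+1}\|_k\le K_2(\|x_n\|_{k+1}+M_{k+2}).$$
Also $\|x_0\|_k\le|x_0|_\omega M_k$. Induction on $n$ yields $\|x_n\|_k\le K_3^{n+1}M_{n+k+1}$ for all $k$. Consequently,
$$|E_LAA^*r_n|\le\|AA^*r_n\|_1\le4\|r_n\|_2\le K_4^{n+1}M_{n+4}.$$

Now take $L=(1+\varepsilon)\Lambda_n$, and put $\zeta=(1+\varepsilon)^\sigma-1$. By (2.2), $e^{-\omega(\lambda)}\le\lambda^{-(1+\zeta)n}$ for $\lambda\ge L$. Hence $M_{n+4}\le L^{4-\zeta n}$ for large $n$. The claim follows because $\Lambda_n\to\infty$. $\square$

We shall use the following fact (Xu, 2002). Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\beta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\beta_n\le0$. Then $s_n\to0$.

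**Theorem 3.1.** *Assume (W), (P), (H1)–(H4) and $\alpha_n\Lambda_n\to0$. Then $x_n\to x^*$ strongly.*

*Suppose in addition that, for each bounded subset of $\mathcal H_1$, there is $K$ such that*
$$\operatorname{dist}(x,\Gamma)\le K\big(|(I-S)Ax|+|x-y|+|y-Ty|\big)\tag{3.3}$$
*for all $x\in D(A)$ and $y$ in that subset. Then $\operatorname{dist}(x_n,\Gamma)=O(\alpha_n\Lambda_n)$.*

*Proof.* Lemma 3.2 with $\varepsilon=1$ gives $|A^*r_n|^2\le2\Lambda_n|r_n|^2+e^{-2n}$. So, for large $n$, either $|r_n|\le e^{-n}$ or $\mu_n\ge\rho/(3\Lambda_n)$. Together with (3.2), this gives a constant $K_5$ such that, for large $n$,
$$|r_n|^2+|x_n-y_n|^2+|y_n-Ty_n|^2\le K_5\Lambda_n\Delta_n+e^{-2n}.\tag{3.4}$$

Put $s_n=|x_n-x^*|^2$. We apply $|a+b|^2\le|a|^2+2\langle b,a+b\rangle$ with $a+b=x_{n+1}-x^*$ and $b=\alpha_n(Cx^*-x^*)$. By convexity and (3.1),
$$s_{n+1}\le(1-(1-\kappa^2)\alpha_n)s_n+\alpha_n\beta_n,$$
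where
$$\beta_n=2\langle Cx^*-x^*,x_{n+1}-x^*\rangle-(1-\alpha_n)\frac{\Delta_n}{\alpha_n}.$$

Suppose that $\beta_n\ge\delta>0$ along a subsequence. We may assume that $x_n\rightharpoonup x$ along it. On this subsequence $\Delta_n=O(\alpha_n)$, so the left side of (3.4) tends to zero. Hence $x\in\Gamma$ by (H2), and $x_{n+1}-x_n\to0$. This gives $\delta\le2\langle Cx^*-x^*,x-x^*\rangle\le0$, a contradiction. Thus $\limsup\beta_n\le0$, and $s_n\to0$.

Now assume (3.3), and put $d_n=\operatorname{dist}(x_n,\Gamma)$. By (3.4), $\Delta_n\ge2cd_n^2/\Lambda_n-e^{-2n}$ for some $c>0$ and all large $n$. Apply (3.1) with $q=P_\Gamma x_n$. Since $e^{-n}=O(\alpha_n)$, we get
$$d_{n+1}\le(1-c/\Lambda_n)d_n+K_6\alpha_n.$$
By (2.3) and $\Lambda_n=o(n)$, the quotient $u_n=d_n/(\alpha_n\Lambda_n)$ eventually satisfies
$$u_{n+1}\le\Big(1-\frac c{2\Lambda_n}\Big)u_n+\frac{2K_6}{\Lambda_n}.$$
Hence $(u_n)$ is bounded. $\square$

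For bounded problems, rates for Halpern iterations under error bounds are studied by Barros, Guigues, Behling and Santos (2026).

## 4. The sharp constant for linear equations

Let $X=X_\omega\cap(\ker A)^\perp$. For $x^\dagger\in X$, we consider the *model problem*
$$T=I,\qquad S\equiv Ax^\dagger,\qquad C\equiv0,\qquad x_0=0.\tag{4.1}$$
It satisfies (H1)–(H3), with $x^*=x^\dagger$. The errors $e_n=x^\dagger-x_n$ lie in $(\ker A)^\perp$ and obey
$$e_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)(I-\mu_nB)e_n.\tag{4.2}$$
Since $|(I-\mu_nB)e_n|\le|e_n|$, we have $|e_n|\le|x^\dagger|$.

If $A\ne0$ has closed range, let $\ell>0$ be the least nonzero spectral value of $B$. In that case $\mu_n\le\rho/\ell$, both (H4) and (3.3) hold, and $\operatorname{dist}(x_n,\Gamma)=|e_n|$.

**Theorem 4.1.** *Assume (W), (P), $\bar\mu=\infty$ and $\alpha_n\Lambda_n\to0$, and let $A\neq0$ have closed range. For every $x^\dagger\in X$, the model problem satisfies*
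$$\limsup_{n\to\infty}\frac{|x_n-x^\dagger|}{\alpha_n\Lambda_n}\le\frac{|x^\dagger|}{2\ell}.$$

The proof rests on one observation: a step shorter than $2/\Lambda_n$ reduces the residual, so such steps cannot persist while the error is large.

*Proof.* By homogeneity we may assume $|x^\dagger|=1$. Fix $M>1/(2\ell)$. Choose $\varepsilon\in(0,1)$ so small that
$$\gamma:=\frac{(1-\varepsilon)\ell}{(1+\varepsilon)^2}>\frac1{2M},\qquad\text{and put}\quad\eta=\gamma-\frac1{2M}.$$
Let $u_n=|e_n|/(\alpha_n\Lambda_n)$, and call an index $n$ *high* if $u_n\ge M$. In Steps 1 and 2, $n$ is a large high index.

*Step 1: moment inequalities.* Write $m_k=\int\lambda^kd\pi_{e_n}$, so that $\mu_n=\rho m_1/m_2$. Put
$$L'=(1+\varepsilon)\Lambda_n,\qquad L=(1+\varepsilon)L',\qquad \ell'=(1-\varepsilon)\ell.$$
The measure $\pi_{e_n}$ is carried by $[\ell,\infty)$. By Lemma 3.2 and (2.3),
$$\int_{[L',\infty)}\lambda^3d\pi_{e_n}\le e^{-2n}=o(m_0).\tag{4.3}$$
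Therefore $m_3\le L'm_2+e^{-2n}\le Lm_2$.

The concave function $\lambda\mapsto L(\lambda-\ell')-\lambda^2$ is at least $1$ at $\ell$ and at $L'$, hence on $[\ell,L']$. Beyond $L'$ it is at least $-\lambda^2$. Integrating and using (4.3), we obtain $m_2\le L(m_1-\ell'm_0)$. In terms of $\xi=\mu_nL$, this says
$$\xi>\rho,\qquad \mu_n\frac{m_1}{m_0}\ge\frac\gamma{\Lambda_n}\cdot\frac{\xi^2}{\xi-\rho}.\tag{4.4}$$

*Step 2: one iteration.* Suppose that $n+1$ is also high, and let $\tilde e=(I-\mu_nB)e_n$. Then
$$|\tilde e|^2=m_0-(2-\rho)\mu_nm_1,\qquad |e_{n+1}|\le|\tilde e|+\alpha_n.$$
Using $\sqrt{1-z}\le1-z/2$, $\log(1+z)\le z$ and (4.4), we get
$$\Lambda_n\log\frac{|e_{n+1}|}{|e_n|}\le\frac1M-\gamma\,\frac{2-\rho}2\cdot\frac{\xi^2}{\xi-\rho}.$$
The function $\xi^2/(\xi-\rho)$ is convex on $(\rho,\infty)$, so it lies above its tangent at $\xi=2$. Hence
$$\Lambda_n\log\frac{|e_{n+1}|}{|e_n|}\le-2\eta-\beta\,\frac\rho2(\xi-2),\qquad \beta:=\frac{4\gamma(1-\rho)}{\rho(2-\rho)}>0.\tag{4.5}$$

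On the other hand, $m_3\le Lm_2$ gives
$$|A\tilde e|^2=m_1-2\mu_nm_2+\mu_n^2m_3\le m_1\big(1+\rho(\xi-2)\big)\le m_1e^{\rho(\xi-2)}.$$
Moreover, $|Ae_{n+1}|\le|A\tilde e|+\alpha_n|Ax^\dagger|$ and $|Ae_n|\ge\sqrt\ell M\alpha_n\Lambda_n$. Since $e^{\rho(\xi-2)/2}\ge e^{-1}$, it follows that
$$\log\frac{|Ae_{n+1}|}{|Ae_n|}\le\frac\rho2(\xi-2)+O(1/\Lambda_n).$$
Adding $\beta$ times this inequality to (4.5) eliminates $\xi$. For large $n$,
$$\Lambda_n\log\frac{|e_{n+1}|}{|e_n|}+\beta\log\frac{|Ae_{n+1}|}{|Ae_n|}\le-\eta.\tag{4.6}$$

*Step 3: a Lyapunov function.* At high indices, define
$$h_n=\log\frac{|Ae_n|}{\sqrt\ell\,|e_n|},\qquad V_n=\log u_n+\frac{\beta h_n}{\Lambda_n+\beta}.$$
We have $h_n\ge0$, and $h_n=O(\log\Lambda_n)$ by (4.3). Thus $\log u_n\le V_n\le\log u_n+o(1)$.

Let $n$ and $n+1$ be large and high. Then (4.6), (2.3) and the monotonicity of $(\Lambda_n)$ give
$$V_{n+1}-V_n\le\frac1n-\frac\eta{\Lambda_n+\beta}\le-\frac1n,$$
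because $\Lambda_n=o(n)$. Since $V_n\ge\log M$ at high indices, every run of consecutive high indices is finite.

If a run starts at $n+1$, then $u_{n+1}\le(1+1/n)(M+1/\Lambda_n)$, so $V_{n+1}\le\log M+o(1)$. As $V$ decreases along the run, we conclude that $\limsup u_n\le M$. $\square$

## 5. Lower bounds

By (4.2), $e_n=p_n(B)x^\dagger$, where $p_0=1$ and
$$p_{n+1}(\lambda)=\alpha_n+(1-\alpha_n)(1-\mu_n\lambda)p_n(\lambda),\qquad \mu_n=\min\Big\{\bar\mu,\ \rho\frac{\int p_n^2\,d\nu}{\int\lambda p_n^2\,d\nu}\Big\},\tag{5.1}$$
with $d\nu=\lambda\,d\pi_{x^\dagger}$. We say that $\nu$ *generates* the steps $(\mu_n)$. As long as no denominator vanishes, $\mu_0,\dots,\mu_n$ are continuous functions of finitely many moments of $\nu$.

### 5.1. Stalling the step-size

Let $\delta_t$ denote the unit mass at $t$.

**Lemma 5.1.** *Let $\nu\ne0$ be a finite positive measure with compact support in $(0,\infty)$, and let $\varepsilon\in(0,\frac12)$. There is an integer $m$ with the following property. For all sufficiently large $t$ and $n_0$, with thresholds independent of each other, there exists*
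$$0<s\le t^{-(1-\varepsilon)n_0}$$
*such that the steps generated by $\nu+s^2\delta_t$ satisfy*
$$\mu_n\le\frac{2+\varepsilon}t\qquad\text{for all }n\ge n_0+m.$$
*No denominator in (5.1) vanishes for this measure.*

*Proof.* Let $\ell_0$ and $\ell_1$ be the least and greatest points of the support of $\nu$, and take $t>\ell_1$. We regard the recursion generated by $\nu+s^2\delta_t$ as a function of $s\ge0$. Put $a_n=\|p_n\|_{L^2(\nu)}$.

*Step 1: reduction to a scalar recursion.* We always have $\mu_n\le\rho/\ell_0$. By induction, $p_n\ge\alpha_n$ and $p_{n+1}\ge\alpha_n$ on $[\ell_0,\ell_0/\rho]$. With $c=\nu([\ell_0,\ell_0/\rho])^{1/2}>0$, it follows that
$$a_n\ge c\alpha_n,\qquad a_{n+1}\ge c\alpha_n.$$
Thus all quantities are well defined and continuous in $s$. Since $|1-\mu_n\lambda|\le\ell_1/\ell_0$ on the support of $\nu$,
$$\theta_n:=\frac{a_{n+1}}{(1-\alpha_n)a_n}\le D:=\frac{\ell_1}{\ell_0}+\frac{a_0}{c(1-\alpha_0)}.$$
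Define $q_n=(-1)^nsp_n(t)/a_n$ and $\lambda_n=a_n^{-2}\int\lambda p_n^2d\nu\in[\ell_0,\ell_1]$. Then (5.1) gives
$$\mu_n=\min\Big\{\bar\mu,\ \rho\frac{1+q_n^2}{\lambda_n+tq_n^2}\Big\},\qquad \Big|q_{n+1}-\frac{(\mu_nt-1)q_n}{\theta_n}\Big|\le\frac sc\le Dq_0.\tag{5.2}$$

*Step 2: growth up to time $n_0$.* If $0\le q_0\le q_n\le t^{-1/2}$, then $\mu_n\ge\mu_*:=\min\{\bar\mu,\rho/(\ell_1+1)\}$. In that case, for large $t$,
$$q_{n+1}\ge\Big(\frac{\mu_*t-1}D-D\Big)q_n\ge t^{1-\varepsilon/2}q_n.\tag{5.3}$$
All the $q_n$ vanish at $s=0$, and $q_0=s/a_0$. So there is a least $s_1>0$ at which $\max_{n<n_0}q_n=t^{-1/2}$.

At $s=s_1$, (5.3) applies inductively to all $n<n_0$. Hence $q_{n_0-1}(s_1)=t^{-1/2}$ and $q_{n_0}(s_1)\ge t^{(1-\varepsilon)/2}$. If $n_0\ge4/\varepsilon$ and $t\ge\max\{1,a_0\}$, we also get
$$s_1\le a_0t^{-(1-\varepsilon/2)(n_0-1)}\le t^{-(1-\varepsilon)n_0}\le1/t.$$
From now on $s\in[0,s_1]$. On this interval the range of $q_{n_0}$ contains $[0,t^{(1-\varepsilon)/2}]$.

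*Step 3: two intervals.* Let
$$F(q)=\frac\rho q-(1-\rho)q,\qquad q_*=\sqrt{\frac\rho{2-\rho}},\qquad Q=\frac1{\sqrt{1-\rho}}.$$
Then $q_*<Q$ and $F(Q)<0$. Choose $q_-\in(0,q_*)$ with $F(q_-)>DQ+1$. Put $J=[q_-,Q]$ and $R=\rho(1+q_-^{-2})$.

If $q_n\in J$ and $t$ is large, the cap is inactive, and (5.2) gives
$$\mu_nt\le\rho(1+q_n^{-2})\le R,\qquad q_{n+1}=\frac{F(q_n)+O(1/t)}{\theta_n}+O(1/t).\tag{5.4}$$
The error terms are uniform in $n$, $n_0$ and $s$. Since $0<\theta_n\le D$, for large $t$ we have
$$q_n=q_-\ \Rightarrow\ q_{n+1}\ge Q,\qquad q_n=Q\ \Rightarrow\ q_{n+1}\le q_-.\tag{5.5}$$

Next, $F(q_*)=q_*$, $F'(q_*)=2\rho-3<-1$, and $\rho(1+q_*^{-2})=2$. We can therefore fix $J'=[q_*-d,q_*+d]\subset J$, with $d>0$, such that
$$F(q_*-d)>q_*+d,\qquad F(q_*+d)<q_*-d,\qquad \rho(1+q^{-2})\le2+\varepsilon\ \text{ on }J'.\tag{5.6}$$

Suppose that $n\ge n_0+m$ and that $q_i\in J$ for $n_0\le i\le n$. Unroll (5.1) over $m$ steps. If $t$ and $n_0$ are large in terms of $m$, then on $[\ell_0,\ell_0/\rho]$,
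$$p_n(\lambda)\ge\sum_{k=n-m}^{n-1}\alpha_k\prod_{k<i<n}(1-\alpha_i)(1-\mu_i\lambda)\ge\frac{m\alpha_n}2.$$
Thus $a_n\ge cm\alpha_n/2$. Using (5.1) once more, we get
$$|\theta_n-1|\le\frac{\alpha_na_0}{(1-\alpha_n)a_n}+\mu_n\ell_1\le\frac{2a_0}{(1-\alpha_0)cm}+\frac{R\ell_1}t.$$
Fix $m$ large, and then take $t$ and $n_0$ large. By (5.4) and (5.6), for such $n$,
$$q_n=q_*-d\ \Rightarrow\ q_{n+1}\ge q_*+d,\qquad q_n=q_*+d\ \Rightarrow\ q_{n+1}\le q_*-d.\tag{5.7}$$

*Step 4: choice of $s$.* We use the standard covering argument of one-dimensional dynamics. If the range of a continuous real function on a compact interval contains a compact interval $J''$, then some compact subinterval is mapped onto $J''$.

Starting from Step 2, and using first (5.5) and then (5.7), we obtain nested compact intervals $[0,s_1]\supset I_{n_0}\supset I_{n_0+1}\supset\cdots$ such that
$$q_n(I_n)=J\quad(n_0\le n<n_0+m),\qquad q_n(I_n)=J'\quad(n\ge n_0+m).$$
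Any $s$ in their intersection is positive. By (5.4) and (5.6), it has the required properties. $\square$

### 5.2. Generic behaviour

Write $|B^{-1}x|^2=\int\lambda^{-2}d\pi_x$, allowing the value $+\infty$.

**Theorem 5.1.** *Assume (W) and (P). Let $A$ be any unbounded, closed, densely defined operator, and let $\bar\mu\in(0,\infty]$. There is a dense $G_\delta$ subset $G$ of $(X,|\cdot|_\omega)$, not containing $0$, such that for every $x^\dagger\in G$ the model problem has the following properties.*

*(i) If $\alpha_n\Lambda_n\to0$, then*
$$\limsup_{n\to\infty}\frac{|x_n-x^\dagger|}{\alpha_n\Lambda_n}\ge\frac12|B^{-1}x^\dagger|.$$

*(ii) If $\liminf\alpha_n\Lambda_n>0$, then $(x_n)$ does not converge weakly to a solution.*

*(iii) If $\alpha_n\Lambda_n\to\infty$, then $\liminf|x_n-x_0|=0$.*

*Proof. Step 1: the set $G$.* For $k\ge2$, let $O_k$ consist of those $x^\dagger\in X$ for which there is $t\ge\max\{k,\lambda_0\}$ such that $r_n\ne0$ for all $n\le kN(t)$, and
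$$\mu_n<\frac{2+1/k}t\qquad\text{whenever }(1+1/k)N(t)\le n\le kN(t).\tag{5.8}$$
Each moment of $\pi_x$ is continuous on $X$. Hence $O_k$ is open.

We show that $O_k$ is dense. The nonzero $f\in X$ for which $\pi_f$ has compact support in $(0,\infty)$ are dense in $X$. Fix such an $f$, and a large $t$ in the spectrum of $B$. Apply Lemma 5.1 with
$$d\nu=\lambda\,d\pi_f,\qquad \varepsilon=\frac1{4k},\qquad n_0=\Big\lceil\frac{N(t)}{1-\varepsilon}\Big\rceil.$$
It provides $s\le t^{-N(t)}=e^{-\omega(t)}$. For large $t$ we have $n_0+m\le(1+1/k)N(t)$, so the steps generated by $\nu+s^2\delta_t$ satisfy (5.8).

Choose unit vectors $g_j$ with spectral support in $[t-1/j,t+1/j]$, and put $f_j=f+st^{-1/2}g_j$. The moments of $\lambda\,d\pi_{f_j}$ converge to those of $\nu+s^2\delta_t$. Hence $f_j\in O_k$ for large $j$. Moreover,
$$\lim_j|f_j-f|_\omega=st^{-1/2}e^{\omega(t)}\le t^{-1/2}.$$
Since $t$ can be taken arbitrarily large, $O_k$ is dense. By Baire's theorem, $G=\bigcap_kO_k$ is a dense $G_\delta$ set.

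*Step 2: an averaged inequality.* Let $x^\dagger\in G$, and let $t_k$ be as in the definition of $O_k$. Fix $b>1$ and $\varphi\in D(B)$. Let $W_k=\{n',\dots,n''-1\}$ be the set of integers in $[\sqrt b\,N(t_k),\,bN(t_k))$.

For large $k$, (5.8) and (2.2) give $\mu_n\Lambda_n\le(2+1/k)b^{1/\sigma}$ on $W_k$. By (2.3),
$$\sum_{n\in W_k}\alpha_n\ge\tfrac12\alpha_1\log b-o(1).$$
Equation (4.2) can be written $\alpha_nx_n=e_{n+1}-e_n+(1-\alpha_n)\mu_nBe_n$. Summing it over $W_k$ gives
$$\sum_{n\in W_k}\alpha_n\langle x_n,\varphi\rangle=\langle e_{n''}-e_{n'},\varphi\rangle+\sum_{n\in W_k}(1-\alpha_n)\mu_n\langle e_n,B\varphi\rangle.$$
Divide by $\sum_{W_k}\alpha_n$ and let $k\to\infty$. We obtain
$$\liminf_n\langle x_n,\varphi\rangle\le\frac4{\alpha_1\log b}\limsup_n|\langle e_n,\varphi\rangle|+2b^{1/\sigma}\limsup_n\frac{|\langle e_n,B\varphi\rangle|}{\alpha_n\Lambda_n}.\tag{5.9}$$

*Step 3: conclusions.*

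(i) We may assume that $M=\limsup|e_n|/(\alpha_n\Lambda_n)$ is finite. Then $e_n\to0$. Letting $b\downarrow1$ in (5.9) gives $\langle x^\dagger,\varphi\rangle\le2M|B\varphi|$. Taking $\varphi=B^{-2}E_{1/j}x^\dagger$ yields $|B^{-1}E_{1/j}x^\dagger|\le2M$. Now let $j\to\infty$.

(ii) The iterates lie in $(\ker A)^\perp$, where $x^\dagger$ is the only solution. If $e_n\rightharpoonup0$, then (5.9) with $\varphi=x^\dagger$ gives $|x^\dagger|^2\le0$, which is false.

(iii) The last term in (5.9) vanishes. Taking $\varphi=x^\dagger$ and letting $b\to\infty$ gives $\liminf\langle x_n,x^\dagger\rangle\le0$. Finally, $|e_n|\le|x^\dagger|$ is equivalent to $|x_n|^2\le2\langle x_n,x^\dagger\rangle$. Hence $\liminf|x_n|=0$. $\square$

**Corollary 5.1.** *Assume (W), (P), $\bar\mu=\infty$ and $\alpha_n\Lambda_n\to0$. If $A$ is unbounded and has closed range, then (1.3) holds, with the supremum taken over $X\setminus\{0\}$.*

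*Proof.* Theorem 4.1 gives the upper bound. The function $|B^{-1}x|/|x|$ is continuous on $X\setminus\{0\}$ and has supremum $1/\ell$. It has the same supremum on the dense set $G$. Theorem 5.1(i) then gives the lower bound. $\square$

Lemma 5.1 also applies in the bounded setting of Maingé (2014).

**Corollary 5.2.** *Assume (P), and let $\bar\mu=\infty$ and $\varepsilon\in(0,\frac12)$. Let $A=\operatorname{diag}(1,\sqrt t)$ on $\mathbb R^2$, with $t$ sufficiently large. For $x^\dagger=(1,0)$, the model problem satisfies $|e_n|/\alpha_n\to1/\rho$. However, there are points $x^\dagger$ arbitrarily close to $(1,0)$ for which*
$$\liminf_{n\to\infty}\frac{|e_n|}{\alpha_n}\ge\frac{|A^*A|}{2+\varepsilon}.$$

*Proof.* For $x^\dagger=(1,0)$ we have $\mu_n=\rho$. The first claim then follows from (5.1), because $\alpha_{n+1}/\alpha_n\to1$.

For the second claim, apply Lemma 5.1 to $\nu=\delta_1$ with $n_0$ large, and take $x^\dagger=(1,s/\sqrt t)$. The numbers $u_n=p_n(1)/\alpha_n$ are positive and at most $|e_n|/\alpha_n$. For large $n$ they satisfy
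$$u_{n+1}\ge1+\Big(1-\alpha_n-\frac{2+\varepsilon}t\Big)u_n.$$
Hence $\liminf u_n\ge t/(2+\varepsilon)$. $\square$

## 6. Examples and concluding remarks

**Example 6.1.** Let $A=d/dz$ act in $L^2(0,\pi)$ with domain $H_0^1(0,\pi)$. Then $B$ is the Dirichlet Laplacian, with eigenvalues $k^2$, and $\ell=1$. Take $\alpha_n=1/(n+2)$ and $\bar\mu=\infty$.

- For $\omega(\lambda)=\lambda^p$ with $p>1$, we have $\Lambda_n\sim(n\log n/p)^{1/p}$. In the sense of (1.3), the worst-case relative error is
$$\tfrac12\,p^{-1/p}\,n^{-1+1/p}(\log n)^{1/p}.$$
- For $\omega(\lambda)=c\lambda\log(e+\lambda)$ with $c>0$, we have $\alpha_n\Lambda_n\to1/c$. The method fails generically, however large $c$ is. Thus even a decay of order $k^{-ck^2}$ of the sine coefficients of the solution does not guarantee convergence.

**Example 6.2.** Let $\omega(\lambda)=\lambda\sqrt{\log(e+\lambda)}$. Then $\Lambda_n/n\to\infty$, so $\alpha_n\Lambda_n\to\infty$ for every choice of parameters satisfying (P). Every element of $X_\omega$ lies in the range of $e^{-\tau A^*A}$ for all $\tau>0$.

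By Theorem 5.1(iii), every unbounded $A$ therefore admits a solution $x^\dagger$ so smooth that the backward heat equation starting from it is solvable for all time, and for which the iterates of the model problem return arbitrarily close to $x_0$ infinitely often.

**Remark 6.1.** Three limitations should be noted.

- The constant in (1.3) is a worst-case constant. For an individual generic $x^\dagger$, we only locate the upper limit between $\frac12|B^{-1}x^\dagger|$ and $|x^\dagger|/(2\ell)$.
- Genericity is meant in Baire's sense. The fixed point $q_*$ in Lemma 5.1 is repelling, and we make no claim about random data or floating-point computation.
- We have not determined whether (H4) can be dropped from Theorem 3.1.
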